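\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\ox{\bar{x}}
\def\ph{\varphi}
\def\lm{\lambda}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\F{\mathcal{F}(S,\bar{x})}
\DeclareMathOperator{\tilt}{tilt}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf Weak Sharp and Tilt-Stable Minimizers:\\ What Moreau Envelopes Detect and What They Miss}
\author{Claude}
\date{Autonomous unpublished manuscript}
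\maketitle

\begin{quote}
\noindent{\bf Abstract.}
Khanh, Khoa, Mordukhovich, and Phat showed that local and strong local minimizers of prox-bounded functions can be recognized from their Moreau envelopes, and they asked about weak sharp and tilt-stable minimizers. We find the limits of these extensions. In a Hilbert space and for $1\le p<2$, the germs of the envelopes at a minimizer decide weak sharpness of order $p$, for all lower semicontinuous prox-bounded functions with solution set $S$, if and only if $d_S(\frac{a+b}2)=O(\|a-b\|^{2/p})$ for nearby $a,b\in S$. For $p=1$ this means that $S$ is prox-regular. On every other closed set we construct a Lipschitz counterexample whose envelopes have the same germs as those of $d_S$. The midpoint criterion for $p=1$ can hold only in spaces isomorphic to Hilbert spaces. In uniformly smooth spaces, we also identify the solution sets on which the quadratic growth modulus $\sigma/(1+\sigma\lambda)$ is always exact. Finally, envelopes with small parameters preserve tilt stability if the norm is 2-uniformly convex, and otherwise they always destroy it.
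\end{quote}

\section{Introduction}

The Moreau envelopes $e_\lm\ph$ replace an extended-real-valued function $\ph$ by continuous functions with the same global minimizers. Their use in local analysis depends on knowing which properties of a minimizer $\ox$ can be read from $e_\lm\ph$ near $\ox$. Khanh, Khoa, Mordukhovich, and Phat \cite{KKMP} proved that, for small $\lm$, local minimality is such a property for weakly sequentially lower semicontinuous prox-bounded functions on reflexive spaces. In Hilbert spaces they obtained the same for strong local minimizers, whose modulus $\sigma$ becomes $\sigma/(1+\sigma\lm)$. Their first open question concerns {\em weak sharp minimizers} and, in infinite dimensions, {\em tilt-stable minimizers}.

The passage of growth conditions {\em from a function to its envelopes} is well understood. For convex functions it is treated in \cite[Theorem~4.5]{DL18} and \cite[Lemma~1]{PI}, and nonconvex error bounds are studied in \cite{Wang}. Near a weak sharp minimizer with value $0$ and solution set $S$, the envelope equals $d_S^2/(2\lm)$. This is closely tied to the finite termination of the proximal point method \cite{BF,Ferris}. Tilt stability passes to the envelopes of continuously prox-regular functions on $\R^n$ by \cite{MS}, and related results on strong variational convexity appear in \cite{KKMP2,KMP}.

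An equivalence like those in \cite{KKMP} also needs the passage {\em back from the envelopes to the function}. For weak sharp minimizers this fails already on the plane. We show in Example~\ref{cross} that, for every $\lm>0$, the functions
$$
\min\{|x_1|,|x_2|\}\qquad\mbox{and}\qquad |x_1x_2|/\|x\|^{1/2}
$$
have the same envelope on a neighborhood of the origin. The origin is weak sharp for only the first of them. As in \cite{KKMP}, the neighborhood depends on $\lm$. (On a fixed neighborhood there would be nothing to ask, since $e_\lm\ph\uparrow\ph$ as $\lm\downarrow0$.)

Our main aim is to describe exactly when such examples exist. For lower semicontinuous (l.s.c.) prox-bounded functions, we prove the following.

\begin{itemize}
\item Let $X$ be Hilbert and $1\le p<2$. The envelope germs at $\ox$ decide weak sharpness of order $p$ among functions with solution set $S$ if and only if $d_S(\frac{a+b}2)=O(\|a-b\|^{2/p})$ as $a,b\to\ox$ in $S$. For $p=1$ this characterizes {\em prox-regular sets}. Sufficiency holds in 2-uniformly convex spaces and necessity in 2-uniformly smooth ones (Theorem~\ref{main}, Corollary~\ref{hilbert}).

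\item A Banach space in which this midpoint criterion is valid for $p=1$ and all closed sets is isomorphic to a Hilbert space (Theorem~\ref{iso}).

\item For $p=2$ and small $\lm$, the order is always preserved, but $\sigma/(1+\sigma\lm)$ is only a lower bound for the modulus. In a uniformly smooth space, it is exact for all functions with solution set $S$ if and only if $d_S(\frac{a+b}2)=o(\|a-b\|)$ (Theorem~\ref{modulus}).

\item In any Banach space and for small $\lm$, a local minimizer of $\ph$ is tilt-stable for $e_\lm\ph$ if and only if it is tilt-stable for $\ph$ and the norm is 2-uniformly convex (Theorem~\ref{tilt}).
\end{itemize}

Midpoint conditions of this kind go back to Vial \cite{Vial}. The name $O(m)$-convexity used below is borrowed from Shapiro \cite{Shapiro}, who formulated it with tangent cones. The closest geometric precedent for the case $p=1$ is Bangert's description of sets of positive reach as regular sublevel sets of semiconvex functions \cite{Bangert}. We know of no earlier characterization of the solution sets on which envelopes determine sharpness or its modulus.

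Section~\ref{sec:prelim} contains definitions and two lemmas. Sections~\ref{sec:sharp}, \ref{sec:quad}, and \ref{sec:tilt} treat weak sharp minimizers, quadratic growth moduli, and tilt stability, respectively. Section~\ref{sec:open} lists remaining questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X\ne\{0\}$ is a real Banach space, $\B_r(x)$ is a closed ball, $d_S$ is the distance to $S$, and $\delta_S$ is the indicator function of $S$. For $\ph\colon X\to(-\infty,\infty]$ and $\lm>0$, put
$$
e_\lm\ph(x):=\inf_{y\in X}\Big\{\ph(y)+\frac1{2\lm}\|x-y\|^2\Big\}.
$$
The function $\ph$ is {\em prox-bounded} if $\ph+A\|\cdot\|^2$ is bounded below for some $A>0$.

Write $\Delta^2g(x;h):=g(x+h)+g(x-h)-2g(x)$, and let $N$ and $N_*$ denote $\frac12\|\cdot\|^2$ on $X$ and on $X^*$. Let $\gamma=\gamma(X)\in[0,1]$ be the largest number such that
\begin{equation}\label{gamma}
\Delta^2N(x;h)\ge\gamma\|h\|^2\quad\mbox{for all }x,h\in X.
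\end{equation}
The space is {\em 2-uniformly convex} if $\gamma>0$. It is {\em 2-uniformly smooth} if $\Delta^2N(x;h)\le\beta\|h\|^2$ for some $\beta$ and all $x,h$. The spaces $L_r$ have the first property for $1<r\le2$ and the second for $2\le r<\infty$. Moreover, for $L>0$,
\begin{equation}\label{duality}
\gamma\ge1/L\quad\Longleftrightarrow\quad\Delta^2N_*(v;w)\le L\|w\|^2\ \mbox{ for all }v,w\in X^*.
\end{equation}
See \cite{BCL} for these facts.

Given a closed set $S$ and $\ox\in S$, let $\F$ consist of the l.s.c.\ prox-bounded functions that, on some neighborhood of $\ox$, vanish on $S$ and are positive off $S$. After subtracting a constant, any l.s.c.\ prox-bounded function with a local minimizer $\ox$ belongs to such a class.

\begin{Definition}\label{def}
Let $p\ge1$ and $m>1$.

{\bf(i)} The point $\ox$ is a {\em weak sharp minimizer of order $p$} for $\ph\in\F$ if $\ph\ge\kappa d_S^p$ near $\ox$ for some $\kappa>0$; see \cite{BF,SW}.

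{\bf(ii)} Two functions $\ph,\psi\in\F$ have the {\em same envelope germs} if, for each sufficiently small $\lm>0$, we have $e_\lm\ph=e_\lm\psi$ on some neighborhood of $\ox$.

{\bf(iii)} The set $S$ is {\em $p$-determining} at $\ox$ if, whenever $\ph,\psi\in\F$ have the same envelope germs, $\ox$ is weak sharp of order $p$ for both or for neither.

{\bf(iv)} The set $S$ is {\em $O(m)$-convex} at $\ox$ if $d_S(\frac{a+b}2)\le C\|a-b\|^m$ for some $C>0$ and all $a,b\in S$ near $\ox$. It is {\em $o(1)$-convex} at $\ox$ if $d_S(\frac{a+b}2)=o(\|a-b\|)$ as $a,b\to\ox$ in $S$.
\end{Definition}

Thus $S$ fails to be $p$-determining exactly when {\em no} condition on the envelope germs characterizes weak sharpness of order $p$ in $\F$.

For $\ph\in\F$, prox-boundedness and local minimality give $A>0$ with $\ph\ge-A\|\cdot-\ox\|^2$ on $X$. We call $\lm>0$ {\em admissible} for $\ph$ if this holds with $A=1/(4\lm)$. All small $\lm$ are admissible, and all $\lm>0$ are admissible when $\ph\ge0$.

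\begin{Lemma}\label{local}
Let $\lm$ be admissible for $\ph\in\F$. Then the infimum defining $e_\lm\ph(x)$ may be restricted to $\|y-\ox\|\le4\|x-\ox\|$. Near $\ox$, the envelope vanishes on $S$, is positive off $S$, and satisfies
\begin{equation}\label{upper}
e_\lm\ph\le\min\{\ph,\ d_S^2/(2\lm)\}.
\end{equation}
If $\ph\ge\kappa d_S^p$ near $\ox$, then for $x$ near $\ox$ we also have
\begin{equation}\label{lower}
e_\lm\ph(x)\ge\inf_{s\ge0}\Big\{\kappa s^p+\frac{(d_S(x)-s)^2}{2\lm}\Big\}.
\end{equation}
\end{Lemma}
\begin{proof}
If $\|y-\ox\|>4\|x-\ox\|$, then $\|x-y\|\ge\frac34\|y-\ox\|$, and so
$$
\ph(y)+\frac{\|x-y\|^2}{2\lm}\ge\frac{\|y-\ox\|^2}{32\lm}>\frac{\|x-\ox\|^2}{2\lm}.
$$
The last quantity is the value at $y=\ox$, which proves the first claim. Hence $e_\lm\ph(x)\ge0$ for $x$ near $\ox$. Equality gives $y_n\to x$ with $\ph(y_n)\to0$, and then $x\in S$ by lower semicontinuity. Testing with $y=x$ and with almost nearest points of $S$ gives \eqref{upper}. For \eqref{lower}, put $s=d_S(y)$ and use $\|x-y\|\ge|d_S(x)-s|$.
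\end{proof}

The next fact is standard. We include a proof because we need its local form with the exact constant.

\begin{Lemma}\label{smooth}
Let $g$ be a continuous convex function on a Banach space, and suppose that $\Delta^2g(v;w)\le L\|w\|^2$ for $(v,w)$ near $(\bar v,0)$. Then near $\bar v$ the Fr\'echet derivative $g'$ exists and is $L$-Lipschitz, and
\begin{equation}\label{descent}
0\le g(v+w)-g(v)-\la g'(v),w\ra\le\tfrac L2\|w\|^2\quad\mbox{for $(v,w)$ near $(\bar v,0)$}.
\end{equation}
\end{Lemma}
\begin{proof}
The function $\tau\mapsto g(v+\tau w)-\frac L2\tau^2\|w\|^2$ is continuous and midpoint concave on $[-1,1]$, hence concave. The convex function $\tau\mapsto g(v+\tau w)$ is therefore differentiable at $0$, and \eqref{descent} holds with any subgradient in place of $g'(v)$. This proves differentiability. Now bound $g(v'+w)$ below by the linearization at $v$, and above by two applications of \eqref{descent}. We get
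$$
\la g'(v)-g'(v'),w\ra\le\tfrac L2\big(\|w\|^2+\|v-v'\|^2\big).
$$
Taking the supremum over $\|w\|=\|v-v'\|$ gives the Lipschitz estimate.
\end{proof}

\section{Relationships for Weak Sharp Minimizers}\label{sec:sharp}

The right-hand side of \eqref{lower} is at least $\min\{\kappa(d_S(x)/2)^p,\,d_S^2(x)/(8\lm)\}$. Together with \eqref{upper}, this shows that for $p\ge2$ and admissible $\lm$, the function and its envelope have growth of order $p$ simultaneously. So every closed set is $p$-determining for $p\ge2$. We begin with an example showing that this is false for each $p<2$.

\begin{Example}\label{cross}
In the Euclidean plane, let $S=\{x\mid x_1x_2=0\}$, let $0<\alpha<1$, and put
$$
\ph(x):=|x_1x_2|/\|x\|^\alpha,\qquad\ph(0):=0.
$$
This function is locally Lipschitz. Since $\ph(s,s)=2^{-\alpha/2}s^{2-\alpha}$ for $s>0$, the origin is not weak sharp of any order $p<2-\alpha$. Nevertheless, for every $\lm>0$,
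$$
e_\lm\ph=d_S^2/(2\lm)=e_\lm d_S\quad\mbox{near the origin}.
$$
The second equality follows from Lemma~\ref{local}. For the first, observe that a point $y$ with $y_1,y_2\ge0$ is a convex combination of the points $(y_1+y_2,0)$ and $(0,y_1+y_2)$ of $S$. Averaging the squared distances from $x$ to these points with the same weights, and using symmetry, gives
$$
d_S^2(x)\le\|x-y\|^2+2|y_1y_2|\quad\mbox{for all }x,y.
$$
Let $\|x\|\le\lm^{1/\alpha}/2$. If $\|x-y\|<d_S(x)$, then $\|y\|^\alpha\le\lm$, and so $\ph(y)\ge|y_1y_2|/\lm$. Hence $\ph(y)+\|x-y\|^2/(2\lm)\ge d_S^2(x)/(2\lm)$. The same inequality is obvious for all other $y$.
\end{Example}

The characterization rests on three lemmas. The first builds counterexamples from the function
$$
H(y):=\sup_{x\in X}\big\{d_S^2(x)-\|x-y\|^2\big\}\in[d_S^2(y),\infty],
$$
which is a multiple of the proximal hull of $\delta_S$; see \cite[Example~1.44]{RW}.

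\begin{Lemma}\label{wells}
Let $1\le p<2$. Suppose that $y_j\to\ox$, $y_j\notin S$, and $H(y_j)/d_S^p(y_j)\to0$. Then there is a $1$-Lipschitz function $\ph\ge0$ with zero set $S$ such that $\ox$ is not weak sharp of order $p$ for $\ph$, while
\begin{equation}\label{same}
e_\lm\ph=e_\lm d_S=d_S^2/(2\lm)\quad\mbox{near $\ox$, for each }\lm>0.
\end{equation}
In particular, $S$ is not $p$-determining at $\ox$.
\end{Lemma}
\begin{proof}
We may assume that each $H(y_j)$ is finite. Put $c_j:=\big(H(y_j)\,d_S^p(y_j)\big)^{1/2}>0$ and
$$
\ph(y):=\min\Big\{d_S(y),\ \inf_j\big(c_j+\|y-y_j\|\big)\Big\}.
$$
The inner infimum can vanish only at $\ox$, so the zero set of $\ph$ is $S$. Weak sharpness of order $p$ fails because $\ph(y_j)\le c_j=o(d_S^p(y_j))$.

Fix $\lm>0$. We have $H(y_j)\le2\lm c_j$ for all but finitely many $j$. Hence every $x$ close enough to $\ox$ satisfies
$$
d_S(x)\le\lm\qquad\mbox{and}\qquad\min\{H(y_j),d_S^2(x)\}\le2\lm c_j\ \mbox{ for all }j.
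$$
Fix such an $x$, an index $j$, and $y\in X$. Put $\rho:=\min\{\|x-y_j\|,d_S(x)\}\le\lm$ and $s:=\|y-y_j\|$. Then $\|x-y\|^2\ge\rho^2-2\rho s$ and $d_S^2(x)-\rho^2\le2\lm c_j$. Therefore
$$
c_j+s+\frac{\|x-y\|^2}{2\lm}\ge c_j+\frac{\rho^2}{2\lm}\ge\frac{d_S^2(x)}{2\lm}.
$$
Since $e_\lm d_S=d_S^2/(2\lm)$ near $\ox$, this proves \eqref{same}. Finally, $\ox$ is weak sharp of order $p$ for $d_S$.
\end{proof}

The second lemma goes in the opposite direction. Sharpness can be recovered if one can move far enough away from $S$ along an almost normal segment.

\begin{Lemma}\label{escape}
Let $1\le p<2$. Suppose that, for each sufficiently small $\ve>0$, every $y\notin S$ close enough to $\ox$ admits a point $x$ with
\begin{equation}\label{esc}
\tfrac\ve4\,t^{p-1}\le\|x-y\|\le\ve t^{p-1}\quad\mbox{and}\quad d_S(x)\ge\|x-y\|+\tfrac t2,\qquad\mbox{where }t:=d_S(y).
\end{equation}
Let $\ph,\psi\in\F$, and let $\ox$ be weak sharp of order $p$ for $\psi$. If $e_\lm\ph\ge e_\lm\psi$ near $\ox$ for one $\lm$ admissible for $\psi$, then $\ox$ is weak sharp of order $p$ for $\ph$. In particular, $S$ is $p$-determining at $\ox$.
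\end{Lemma}
\begin{proof}
By Lemma~\ref{local} applied to $\psi$, inequality \eqref{lower} holds on some $\B_r(\ox)$ with some $\kappa>0$. Take a small $\ve<\min\{r/2,\,4^{1-p}\lm\kappa\}$. For $y\notin S$ near $\ox$, choose $x$ as in \eqref{esc} and put $\rho:=\|x-y\|$. Then $x\in\B_r(\ox)$. Since $(d_S(x)-s)^2-\rho^2\ge2\rho(d_S(x)-s-\rho)$, we obtain
$$
\ph(y)\ge e_\lm\ph(x)-\frac{\rho^2}{2\lm}\ge\inf_{s\ge0}\Big\{\kappa s^p+\frac\rho\lm\Big(\frac t2-s\Big)\Big\}.
$$
If $s\le t/4$, the expression in braces is at least $\rho t/(4\lm)$. If $s>t/4$, then $\kappa s^{p-1}\ge\rho/\lm$, and the expression is at least $\rho t/(2\lm)$. Thus $\ph(y)\ge\ve t^p/(16\lm)$.
\end{proof}

The third lemma propagates the midpoint condition toward an endpoint of the chord.

\begin{Lemma}\label{dyadic}
If $S$ is $O(m)$-convex at $\ox$ with $m>1$, then there are $K,\delta>0$ such that
$$
d_S\big(a+2^{-k}(b-a)\big)\le K2^{-k}\|a-b\|^m\quad\mbox{for all }a,b\in S\cap\B_\delta(\ox)\mbox{ and }k=0,1,\dots
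$$
\end{Lemma}
\begin{proof}
Take $C$ from Definition~\ref{def}(iv) and put $K:=2^{m+2}C/(1-2^{1-m})$. Choose $\delta$ so that the midpoint condition holds on $\B_{5\delta}(\ox)$ and $K(2\delta)^{m-1}\le1$. Let $\ell:=\|a-b\|>0$. Starting from $b_0=b$, we construct $b_k\in S$ such that the vectors $v_k:=2^k(b_k-a)$ satisfy
$$
\|v_{k+1}-v_k\|\le2^{m+2}C\,2^{k(1-m)}\ell^m.
$$
Once $b_0,\dots,b_k$ are chosen, summation gives $\|v_k-v_0\|\le K\ell^m\le\ell$. Hence $\|b_k-a\|\le2^{1-k}\ell$ and $b_k\in\B_{5\delta}(\ox)$. We can then pick $b_{k+1}\in S$ within $2C(2^{1-k}\ell)^m$ of $(a+b_k)/2$, which gives the displayed bound. Dividing $\|v_k-v_0\|\le K\ell^m$ by $2^k$ proves the lemma.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $S\subset X$ be closed, let $\ox\in S$, and let $1\le p<2$. Consider two properties:

{\bf(i)} $S$ is $O(2/p)$-convex at $\ox$.

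{\bf(ii)} $S$ is $p$-determining at $\ox$.

\noindent If $X$ is 2-uniformly convex, then {\rm(i)} implies {\rm(ii)}, and a single envelope suffices, as in Lemma~{\rm\ref{escape}}. If $X$ is 2-uniformly smooth, then {\rm(ii)} implies {\rm(i)}. More precisely, in such a space the failure of {\rm(i)} yields a $1$-Lipschitz function $\ph\ge0$ with zero set $S$ that satisfies \eqref{same} and for which $\ox$ is not weak sharp of order $p$.
\end{Theorem}
\begin{proof}
Suppose first that $\gamma>0$ and (i) holds. Put $m:=2/p$ and take $K,\delta$ from Lemma~\ref{dyadic}. We verify \eqref{esc} for every $\ve>0$ with
\begin{equation}\label{epschoice}
\ve<\delta/8\qquad\mbox{and}\qquad4K(16K)^{p-1}\ve\le\gamma.
\end{equation}
Let $y\notin S$ be close to $\ox$, with $t:=d_S(y)\le1$. Since $p<2$ and $t$ is small, there is an integer $k\ge1$ such that
$$
\tfrac\ve2\,t^{p-1}<R:=2^kt\le\ve t^{p-1}.
$$
Choose $a\in S$ with $\|y-a\|$ so close to $t$ that $x:=a+2^k(y-a)$ satisfies
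\begin{equation}\label{xchoice}
\|x-a\|^2\le R^2+Rt/8\qquad\mbox{and}\qquad R-t\le\|x-y\|\le R-3t/4.
\end{equation}
As $R-t\ge R/2$, the first requirement of \eqref{esc} holds.

To estimate $d_S(x)$, it suffices to consider $b\in S$ with $\|x-b\|\le\|x-a\|$. Then $\ell:=\|a-b\|\le4R\le4\ve$, so $a,b\in\B_\delta(\ox)$ when $y$ is close enough to $\ox$. By Lemma~\ref{dyadic}, the vector $u:=x-(a+b)/2$ satisfies
$$
\|u\|=2^k\big\|y-\big(a+2^{-k-1}(b-a)\big)\big\|\ge2^k\big(t-K2^{-k-1}\ell^m\big)=R-\tfrac12K\ell^m.
$$
Thus $\|u\|^2\ge R^2-KR\ell^m$. By \eqref{gamma} and \eqref{xchoice},
$$
\|x-b\|^2\ge2\|u\|^2+\frac\gamma2\ell^2-\|x-a\|^2\ge R^2-\frac{Rt}8-\Big(2KR\ell^m-\frac\gamma2\ell^2\Big).
$$
If $16K\ell^m\le t$, the last bracket is at most $Rt/8$. Otherwise, since $m(p-1)=2-m$, we have
$$
R\le\ve t^{p-1}\le\ve(16K)^{p-1}\ell^{2-m},
$$
and the bracket is nonpositive by \eqref{epschoice}. Consequently $d_S^2(x)\ge R^2-Rt/4\ge(R-t/4)^2$. With \eqref{xchoice}, this gives $d_S(x)\ge\|x-y\|+t/2$. Hence Lemma~\ref{escape} applies.

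Now suppose that $X$ is 2-uniformly smooth and (i) fails. There are $a_j,b_j\to\ox$ in $S$ whose midpoints $y_j$ satisfy $d_S^p(y_j)>j\|a_j-b_j\|^2$. For every $x\in X$,
$$
d_S^2(x)-\|x-y_j\|^2\le\tfrac12\|x-a_j\|^2+\tfrac12\|x-b_j\|^2-\|x-y_j\|^2\le\tfrac\beta4\|a_j-b_j\|^2.
$$
Therefore $H(y_j)/d_S^p(y_j)\to0$, and Lemma~\ref{wells} supplies the function.
\end{proof}

In Hilbert spaces the criterion can be expressed through normals. Recall that $v$ is a {\em proximal normal} to $S$ at $a\in S$ if $\la v,z-a\ra\le c\|z-a\|^2$ for some $c$ and all $z\in S$.

\begin{Corollary}\label{hilbert}
Let $X$ be Hilbert and $1\le p<2$. Then {\rm(i)} and {\rm(ii)} of Theorem~{\rm\ref{main}} are both equivalent to the existence of $C>0$ such that
\begin{equation}\label{normal}
\la v,b-a\ra\le C\|b-a\|^{2/p}
\end{equation}
for all $a,b\in S$ near $\ox$ and all unit proximal normals $v$ at $a$. In particular, $S$ is $1$-determining at $\ox$ if and only if it is prox-regular at $\ox$.
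\end{Corollary}
\begin{proof}
Put $m:=2/p$. Under (i), the proof of Lemma~\ref{dyadic} gives $b_k\in S$ with $\|2^k(b_k-a)-(b-a)\|\le K\|b-a\|^m$. Since $2^k\la v,b_k-a\ra\le c2^k\|b_k-a\|^2\to0$, we get \eqref{normal} with $C=K$.

Conversely, assume \eqref{normal} and let $y=(a+b)/2\notin S$. Points with a nearest point in $S$ are dense in $X$ \cite{Stechkin}. Take such a point $y'\notin S$ near $y$, with nearest point $z$. The vector $v=(y'-z)/\|y'-z\|$ is a proximal normal at $z$, and so
$$
d_S(y')=\la v,y'-z\ra\le\|y'-y\|+\tfrac C2\big(\|a-z\|^m+\|b-z\|^m\big).
$$
Here $\|a-z\|\le2\|a-y'\|$ and $\|b-z\|\le2\|b-y'\|$. Letting $y'\to y$ gives $d_S(y)\le C\|a-b\|^m$.

For $p=1$, condition \eqref{normal} says that proximal normals near $\ox$ are realized by exterior balls of one fixed radius. This is equivalent to prox-regularity by \cite[Theorem~1.3]{PRT}.
\end{proof}

\begin{Remark}
Every threshold in $[1,2]$ occurs in the Euclidean plane. For $1\le m\le2$, the graph of $s\mapsto|s|^m$ satisfies $d_S(\frac{a+b}2)=O(\|a-b\|^m)$ near the origin, and the points $(\pm s,s^m)$ show that this exponent is the best possible. So the graph is $p$-determining at the origin exactly when $p\ge2/m$.
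\end{Remark}

We next show that the equivalence in Theorem~\ref{main} cannot be extended beyond Hilbert spaces and their renormings. We use Kwapie\'n's theorem \cite{Kwapien}: if $\mathbb{E}\|\sum_i\xi_ih_i\|^2$ and $\sum_i\|h_i\|^2$ are comparable, uniformly over finite families $(h_i)$ in $X$, where the $\xi_i$ are independent uniform signs, then $X$ is isomorphic to a Hilbert space. The last step of the proof follows the classical way of applying that theorem to smoothness of a space and its dual; compare \cite{FWZ,Meshkov}.

\begin{Theorem}\label{iso}
Suppose that, for every closed $S\subset X$ and every $\ox\in S$, the set $S$ is $1$-determining at $\ox$ if and only if it is $O(2)$-convex at $\ox$. Then $X$ is isomorphic to a Hilbert space.
\end{Theorem}
\begin{proof}
In any normed space, the numbers $\alpha_\pm:=\|x\pm h\|$ satisfy $|\alpha_+-\alpha_-|\le2\|h\|$ and $0\le\alpha_++\alpha_--2\|x\|\le2\|h\|$. Expanding squares therefore gives
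\begin{equation}\label{square}
\Delta^2N(x;h)\le\|x\|\big(\alpha_++\alpha_--2\|x\|\big)+2\|h\|^2.
\end{equation}

{\bf Step 1:} {\em $N$ satisfies the hypothesis of Lemma~{\rm\ref{smooth}} at each $u\ne0$.}
By homogeneity, assume $\|u\|=1$. Let $S:=\{x\mid\|x\|\ge1\}$. For $y\notin S$ near $u$ and $\ve<1/2$, the point $x=y-\ve y/\|y\|$ satisfies \eqref{esc} with $p=1$. So $S$ is $1$-determining, hence $O(2)$-convex, at $u$. This gives $\|\frac{a+b}2\|\ge1-C\|a-b\|^2$ for unit vectors $a,b$ near $u$.

For $(x,h)$ near $(u,0)$, take $a=(x+h)/\alpha_+$ and $b=(x-h)/\alpha_-$. Then $\|a-b\|=O(\|h\|)$ and
$$
x=\frac{\alpha_++\alpha_-}2\cdot\frac{a+b}2+\frac{\alpha_+-\alpha_-}4\,(a-b).
$$
Hence $\|x\|\ge\frac12(\alpha_++\alpha_-)-O(\|h\|^2)$, uniformly in $x$ near $u$. The claim follows from \eqref{square}.

\medskip
{\bf Step 2:} {\em For each $f\in X^*$ there is $L$ with $\Delta^2N_*(f;w)\le L\|w\|^2$ for all $w\in X^*$.}
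We may assume $\|f\|=1$. If the claim fails, then \eqref{square} provides $w_n\ne0$ with
$$
\|f+w_n\|+\|f-w_n\|-2\ge4^n\|w_n\|^2,\qquad n\ge1.
$$
Define
$$
Q(x):=\sum_{n\ge1}2^{-n}\frac{\la w_n,x\ra^2}{\|w_n\|^2}\le\|x\|^2,\qquad F:=f-Q,\qquad S:=\{F\le0\}.
$$
Choose a unit vector $e$ with $\la f,e\ra\ge3/4$. On $\B_{1/8}(0)$, the derivative of $F$ in the direction $e$ is at least $1/2$. For $a,b\in S$ we have $F(\frac{a+b}2)\le\frac14Q(a-b)\le\frac14\|a-b\|^2$. Thus $\frac{a+b}2-\frac12\|a-b\|^2e\in S$ when $a,b$ are near $0$. So $S$ is $O(2)$-convex, hence $1$-determining, at $0$.

By Lemma~\ref{wells}, there is $c>0$ such that $H(y)>2c\,d_S(y)$ for all $y\notin S$ near $0$. Apply this to $y=\tau e\notin S$ with small $\tau>0$. We find $x$ such that $D:=d_S(x)$ satisfies
$$
2c\,d_S(y)<D^2-\|x-y\|^2\le2D\big(D-\|x-y\|\big)\le2D\,d_S(y).
$$
In particular, $D>c$ and $\|x\|\le D+\tau$. The open ball of radius $D$ about $x$ misses $S$, so on this ball
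$$
f>Q\ge\pm w_n-2^{n-2}\|w_n\|^2.
$$
Taking infima gives $\la f\mp w_n,x\ra-D\|f\mp w_n\|\ge-2^{n-2}\|w_n\|^2$. Adding these two inequalities yields
$$
c\,4^n\|w_n\|^2\le D\big(\|f+w_n\|+\|f-w_n\|-2\big)\le2\tau+2^{n-1}\|w_n\|^2.
$$
Letting $\tau\downarrow0$, we get $c4^n\le2^{n-1}$ for all $n$, a contradiction.

\medskip
{\bf Step 3:} {\em Conclusion.}
By Step~2, the closed sets
$$
A_n:=\{v\in X^*\mid\Delta^2N_*(v;w)\le n\|w\|^2\mbox{ for all }w\}
$$
cover $X^*$. By Baire's theorem, some $A_n$ has nonempty interior. By the Bishop--Phelps theorem, this interior contains a nonzero norm-attaining functional, which equals $N'(u)$ for some $u\ne0$. Step~1 then gives $v:=N'(x)\in A_n$ for all $x$ near $u$. Since $x\in\partial N_*(v)$, it follows that
$$
N_*(v+w)\le N_*(v)+\la w,x\ra+n\|w\|^2\quad\mbox{for all }w.
$$
Insert this into $N(x+h)\ge\la v+w,x+h\ra-N_*(v+w)$ and maximize over $w$. Together with Step~1 and \eqref{descent}, we obtain a constant $C$ such that
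$$
\tfrac1{4n}\|h\|^2\le N(x+h)-N(x)-\la N'(x),h\ra\le C\|h\|^2\quad\mbox{for $(x,h)$ near $(u,0)$}.
$$
Given $h_1,\dots,h_k\in X$, rescale them so that $\sum_i\|h_i\|$ is small, and put $Z:=\sum_i\xi_ih_i$. One application of these bounds places $\mathbb{E}N(u+Z)-N(u)$ between $\frac1{4n}\mathbb{E}\|Z\|^2$ and $C\,\mathbb{E}\|Z\|^2$. Adding the terms $\xi_ih_i$ one at a time places it between $\frac1{4n}\sum_i\|h_i\|^2$ and $C\sum_i\|h_i\|^2$. Kwapie\'n's theorem completes the proof.
\end{proof}

\section{Relationships for Quadratic Growth Moduli}\label{sec:quad}

At $p=2$ the order of growth is preserved, and the remaining question concerns the constant. For a boundary point $\ox$ of $S$, define the {\em exact modulus}
$$
\sigma(\ph):=\liminf_{x\to\ox,\ x\notin S}\frac{2\ph(x)}{d_S^2(x)}.
$$
Let $\ph\in\F$ have $\sigma:=\sigma(\ph)\in(0,\infty)$, and let $\lm$ be admissible. Lemma~\ref{local} gives
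\begin{equation}\label{range}
\frac\sigma{1+\sigma\lm}\le\sigma(e_\lm\ph)\le\min\Big\{\sigma,\frac1\lm\Big\}.
\end{equation}
The left-hand side is the modulus found in \cite[Theorem~4.3]{KKMP} for $S=\{\ox\}$ in Hilbert spaces. The next theorem shows when it is exact.

\begin{Theorem}\label{modulus}
Let $\ox$ be a boundary point of a closed set $S\subset X$, and let $0<\sigma<\infty$.

{\bf(i)} If $S$ is $o(1)$-convex at $\ox$, then $\sigma(e_\lm\ph)=\sigma/(1+\sigma\lm)$ for all $\ph\in\F$ with $\sigma(\ph)=\sigma$ and all admissible $\lm$.

{\bf(ii)} If $X$ is uniformly smooth and $S$ is not $o(1)$-convex at $\ox$, then some locally Lipschitz $\ph\ge0$ with zero set $S$ has $\sigma(\ph)=\sigma$ and $\sigma(e_\lm\ph)>\sigma/(1+\sigma\lm)$ for every $\lm>0$.
\end{Theorem}
\begin{proof}
(i) Taking approximate midpoints repeatedly shows that, for each fixed $k$,
$$
d_S\big(a+2^{-k}(b-a)\big)=o(\|a-b\|)\quad\mbox{as }a,b\to\ox\mbox{ in }S.
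$$
Fix $k$ with $2^k-1\ge\sigma\lm$. Let $y\to\ox$ along a sequence that realizes $\sigma(\ph)$, and put $t:=d_S(y)$. Choose $a\in S$ with $\|y-a\|\le t+t^2$, and let $z:=a+2^k(y-a)$. Any $b\in S$ with $\|z-b\|\le\|z-a\|$ has $\|a-b\|=O(t)$. Hence, uniformly in such $b$,
$$
\|z-b\|=2^k\big\|y-\big(a+2^{-k}(b-a)\big)\big\|\ge2^kt-o(t).
$$
Thus $d_S(z)\ge\|z-y\|+t-o(t)$. Let $x\in[y,z]$ satisfy $\|x-y\|=\sigma\lm t$. Since $d_S$ is $1$-Lipschitz, $d_S(x)\ge(1+\sigma\lm)t-o(t)$. On the other hand,
$$
2e_\lm\ph(x)\le2\ph(y)+\sigma^2\lm t^2=\sigma(1+\sigma\lm)t^2+o(t^2).
$$
So $\sigma(e_\lm\ph)\le\sigma/(1+\sigma\lm)$, and \eqref{range} gives equality.

\medskip
(ii) There are $\theta>0$ and $a_j,b_j\to\ox$ in $S$ whose midpoints $y_j$ satisfy $t_j:=d_S(y_j)\ge\theta\|a_j-b_j\|>0$. By uniform smoothness, there is $M\ge1$ such that
$$
\|u+h\|+\|u-h\|\le2\|u\|+2\theta\|h\|\quad\mbox{whenever }\|u\|\ge2\theta M\|h\|.
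$$
Taking $u=x-y_j$ and $h=(a_j-b_j)/2$ gives
\begin{equation}\label{far}
d_S(x)\le\|x-y_j\|+t_j/2\quad\mbox{whenever }\|x-y_j\|\ge Mt_j.
\end{equation}
Put $\eta:=1/(5M)$. Ekeland's variational principle, applied to $-d_S$ on $\B_{2Mt_j}(y_j)$, gives a point $z_j$ of this ball such that
$$
d_S(z_j)\ge t_j+(1-\eta)\|z_j-y_j\|,\qquad d_S(x)\le d_S(z_j)+(1-\eta)\|x-z_j\|\ \mbox{ on the ball}.
$$
If $\|z_j-y_j\|\ge Mt_j$, the first inequality and \eqref{far} give $t_j/2\le2\eta Mt_j=2t_j/5$, which is impossible. Hence $\|z_j-y_j\|<Mt_j$ and $0<d_S(z_j)\le2Mt_j$. The second inequality therefore holds whenever $\|x-z_j\|\le d_S(z_j)/2$. Since $d_S$ is $1$-Lipschitz, it follows that
\begin{equation}\label{defect}
d_S(x)\le d_S(z_j)+\|x-z_j\|-\eta\min\big\{\|x-z_j\|,\tfrac12d_S(z_j)\big\}\quad\mbox{for all }x\in X.
\end{equation}

Let $Z:=\{z_j\mid j\ge1\}$ and define
$$
\ph:=\tfrac\sigma2\big(d_S^2+\min\{d_S,d_Z\}^2\big).
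$$
Since $z_j\to\ox$, we have $\sigma(\ph)=\sigma$. Suppose that $\sigma(e_\lm\ph)\le\sigma/(1+\sigma\lm)$ for some $\lm$. Then there are $x_n\notin S$ and $w_n\in X$ such that, with $D_n:=d_S(x_n)$,
$$
\limsup_n\frac{2\ph(w_n)+\|x_n-w_n\|^2/\lm}{D_n^2}\le\frac\sigma{1+\sigma\lm}.
$$
The numbers $s_n:=d_S(w_n)/D_n$ and $r_n:=\|x_n-w_n\|/D_n$ satisfy $s_n+r_n\ge1$. On the half-plane $s+r\ge1$, the coercive function $\sigma s^2+r^2/\lm$ has minimum value $\sigma/(1+\sigma\lm)$. It is attained only at $\bar s=1/(1+\sigma\lm)$, $\bar r=1-\bar s$. Hence $s_n\to\bar s>0$, $r_n\to\bar r>0$, and $d_Z(w_n)=o(D_n)$.

Apply \eqref{defect} to $x_n$ and to a point of $Z$ within $o(D_n)$ of $w_n$. Dividing by $D_n$ and passing to the limit gives $1\le1-\eta\min\{\bar r,\bar s/2\}$, a contradiction.
\end{proof}

\begin{Remark}
The upper bound in \eqref{range} is also attained. On $\R$, take $S=\{0\}\cup\{2^{-j}\mid j\ge0\}$ and $\ox=0$. Let $\ph=\frac\sigma2d_S^2$ on $S$ and at the midpoints of its bounded gaps, and let $\ph=\infty$ elsewhere. For such a midpoint $z$, we have $d_S(z)\ge d_S(x)$ if $x$ lies in the same gap, and $|x-z|\ge d_S(x)$ otherwise. Thus $\sigma(e_\lm\ph)=\min\{\sigma,1/\lm\}$ for all $\lm>0$. At $\lm=1/\sigma$ this is twice the lower bound.
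\end{Remark}

\section{Relationships for Tilt-Stable Minimizers}\label{sec:tilt}

Following \cite{PR}, a point $\ox$ with $f(\ox)$ finite is a {\em tilt-stable local minimizer} of $f$ if, for some $r>0$, the mapping
$$
M(v):=\argmin_{x\in\B_r(\ox)}\{f(x)-\la v,x\ra\}
$$
is single-valued and Lipschitz near $0\in X^*$, with $M(0)=\ox$. Let $\tilt(f,\ox)$ be the infimum of the Lipschitz constants that occur in this way, and let it be $\infty$ if there are none.

We use a dual description. Conjugation is applied to tilt stability in \cite{DL13}, and the attainment argument below goes back to \cite{AR}.

\begin{Lemma}\label{dual}
Let $f\colon X\to[0,\infty]$ be l.s.c., with $f(0)=0$ and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $M_f(v):=\argmin_X(f-v)$ is single-valued and $L$-Lipschitz near $0$ if and only if the conjugate $f^*$ satisfies $\Delta^2f^*(v;w)\le L\|w\|^2$ near $(0,0)$.
\end{Lemma}
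\begin{proof}
The function $f^*$ is convex and continuous, and $M_f(v)\subset\partial f^*(v)$. If $M_f$ is single-valued and $L$-Lipschitz, then
$$
\Delta^2f^*(v;w)=\int_0^1\la w,M_f(v+\tau w)-M_f(v-\tau w)\ra\,d\tau\le L\|w\|^2.
$$
Conversely, apply Lemma~\ref{smooth} and put $z:=(f^*)'(v)\in X^{**}$. If $y$ minimizes $f-v$ up to $\ve$, then $f^*(v+w)\ge f^*(v)+\la w,y\ra-\ve$. By \eqref{descent}, $\la w,y-z\ra\le\frac L2\|w\|^2+\ve$ for small $w$. Taking the supremum over $\|w\|=\sqrt\ve$ shows that every minimizing sequence converges to $z$ in norm. Hence $z\in X$, and lower semicontinuity gives $M_f(v)=\{z\}$. The Lipschitz bound follows from Lemma~\ref{smooth}.
\end{proof}

\begin{Theorem}\label{tilt}
Let $\ox$ be a local minimizer of an l.s.c.\ prox-bounded function $\ph$ on $X$, and let $\lm$ be admissible for $\ph-\ph(\ox)$. With $\gamma=\gamma(X)$ and $\lm/0:=\infty$, we have
\begin{equation}\label{tiltbounds}
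\max\Big\{\tilt(\ph,\ox),\frac\lm\gamma\Big\}\le\tilt(e_\lm\ph,\ox)\le\tilt(\ph,\ox)+\frac\lm\gamma.
\end{equation}
Thus $\ox$ is tilt-stable for $e_\lm\ph$ if and only if it is tilt-stable for $\ph$ and $X$ is 2-uniformly convex. The identity $\tilt(e_\lm\ph,\ox)=\tilt(\ph,\ox)+\lm$ holds for all such $\ph,\ox,\lm$ if and only if $X$ is a Hilbert space.
\end{Theorem}
\begin{proof}
Assume $\ox=0$ and $\ph(0)=0$. For $r>0$ such that $\ph\ge0$ on $\B_r(0)$, put $\psi:=\ph+\delta_{\B_r(0)}$ and $E:=e_\lm\psi$. Both functions satisfy the assumptions of Lemma~\ref{dual}. By Lemma~\ref{local} and the formula for the conjugate of an infimal convolution,
\begin{equation}\label{conj}
E=e_\lm\ph\ \mbox{ on }\B_{r/4}(0)\qquad\mbox{and}\qquad E^*=\psi^*+\lm N_*.
\end{equation}

Suppose that $\gamma>0$ and that $0$ is tilt-stable for $\ph$ with radius $r$ and constant $L$. By Lemma~\ref{dual}, \eqref{duality}, and \eqref{conj}, the mapping $M_E$ is single-valued and $(L+\lm/\gamma)$-Lipschitz near $0$. Since $M_E(0)=0$, its values lie in $\B_{r/4}(0)$ for small $v$. This proves the upper bound in \eqref{tiltbounds}.

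Conversely, let $0$ be tilt-stable for $e_\lm\ph$ with radius $r$, mapping $M$, and constant $L$. Then $e_\lm\ph\ge e_\lm\ph(0)=0$ on $\B_r(0)$. For $x\in\B_r(0)$ and small $v$,
$$
\ph(x)\ge e_\lm\ph(x)\ge\la v,x\ra-\la v,M(v)\ra\ge\la v,x\ra-L\|v\|^2.
$$
Choose $v\in\theta\,\partial N(x)$ with a fixed small $\theta>0$. This gives $\ph\ge c\|\cdot\|^2$ on $\B_r(0)$, where $c=\theta-L\theta^2>0$. With this $r$, we have $E\ge c'\|\cdot\|^2$ on $X$ for some $c'>0$.

For small $v$, the function $E-v$ is therefore positive outside $\B_{r/4}(0)$, while it vanishes at $0$ and $M(v)\in\B_{r/4}(0)$. Hence $M_E(v)=M(v)$. Lemma~\ref{dual} and \eqref{conj} give
\begin{equation}\label{sum}
\Delta^2\psi^*(v;w)+\lm\,\Delta^2N_*(v;w)\le L\|w\|^2\quad\mbox{near }(0,0).
\end{equation}
Both summands are nonnegative by convexity, so each is at most $L\|w\|^2$. For the first, Lemma~\ref{dual} yields $\tilt(\ph,0)\le L$. For the second, homogeneity and \eqref{duality} yield $\lm/\gamma\le L$. This proves \eqref{tiltbounds}.

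In a Hilbert space, $\gamma=1$ and $\Delta^2N_*(v;w)=\|w\|^2$. Then \eqref{sum} gives $\tilt(\ph,0)\le L-\lm$, and the identity follows. Conversely, for $\ph=\delta_{\{0\}}$ we have $\tilt(\ph,0)=0$, so \eqref{tiltbounds} gives $\tilt(e_\lm\ph,0)=\lm/\gamma$. The identity thus forces $\gamma=1$. Applying \eqref{gamma} to the pairs $(x,h)$ and $(x+h,x-h)$ then gives the parallelogram law.
\end{proof}

For example, the plane with the $\ell_4$ norm has $\gamma=0$. On it, the origin is a tilt-stable minimizer of $x_1^2+x_2^2$ but of none of the Moreau envelopes of this function.

\section{Open Questions}\label{sec:open}

The results above describe the $p$-determining sets in Hilbert spaces, the sets with exact modulus $\sigma/(1+\sigma\lm)$ in uniformly smooth spaces, and the norms for which tilt stability is preserved. Two questions remain.

\begin{itemize}
\item In $L_r[0,1]$ with $1<r<\infty$ and $r\ne2$, Theorem~\ref{main} gives one implication, and Theorem~\ref{iso} shows that the other fails for $p=1$. Which geometric condition describes the $p$-determining sets there?

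\item Does the conclusion of Theorem~\ref{modulus}(ii), required for all closed sets, force the norm to be uniformly smooth?
\end{itemize}

\end{document}
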